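# Margin-Based Active Learning of Multiclass Classifiers from Noisy Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan, Cesa-Bianchi, Lattanzi and Paudice (2024) showed that $k$ convex classes of an $n$-point set in $\mathbb R^m$, each with margin $\gamma$ under its own unknown seminorm, can be learned in polynomial time with $O(\log n)$ label queries. They asked what remains possible when the oracle is noisy. We answer this question for adversarial and for bounded noise, and we drop the convexity assumption. Under adversarial noise we give a polynomial-time algorithm that makes $O(\log n)$ queries and errs on at most $1+\varepsilon$ times as many points as the best classifier with margin. Under persistent bounded noise with gap $\sigma$ we give a polynomial-time algorithm that recovers every label except for a number independent of $n$. It makes $O(\sigma^{-2}km\log n\log\log n)$ queries plus a term independent of $n$, and the leading term is optimal up to the factor $\log\log n$. The two models differ sharply: for $k\ge3$, any constant-factor approximation under adversarial noise forces the coefficient of $\log n$ to be exponential in $m$.

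**Keywords:** active learning, agnostic learning, persistent noise, seminorm, margin

## 1. Introduction

A learner receives a set $X\subset\mathbb R^m$ of $n$ points and may ask an oracle for the label $y(x)\in[k]$ of any of them. It must label all of $X$ after asking about very few points. Margin conditions make this possible when the oracle is perfect. This paper is about oracles that make errors. The errors are *persistent*: asking about the same point twice returns the same answer.

Thresholds on a line show what one may hope for. Binary search learns a threshold with $O(\log n)$ queries, but one wrong answer can make it mislabel half of the points. The remedy is to query a few neighbours of each pivot and take a vote. This works because the order of the line tells the learner which points are likely to share a label.

Bressan et al. (2024) obtained the rate $O(\log n)$ for a much richer family. Each class is convex and is separated from the other points by $\gamma$ times its own diameter. Distances are measured by a seminorm that depends on the class and is hidden from the learner. Their algorithm samples points of a class, inflates their convex hull, and labels everything inside. One mislabeled sample can therefore corrupt a large part of $X$. The remedy above does not apply directly either, since the learner does not know which points are neighbours. The extension to noisy oracles is the first of the two questions that they leave open. We study it here for the Euclidean setting.

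### 1.1 Our contributions

We use the one-versus-all margin of Bressan et al. (2024), with unknown seminorms (Definition 1). This includes their convex hull margin, and it also allows non-convex classes. We assume nothing about how the points are distributed.

#### 1.1.1 Adversarial noise

Let the labels $y$ be arbitrary, and let $\mathrm{OPT}$ be the number of errors of the best classifier with margin $\gamma$. We give an algorithm that makes at most $(1+\varepsilon)\mathrm{OPT}$ errors, using roughly $(9m^2/\gamma)^m\log n$ queries (Theorem 4). It does not know $\mathrm{OPT}$, and it runs in polynomial time for every fixed $\varepsilon$. There is no additive error, so recovery is exact when the oracle is perfect. For $k\ge 3$, every constant-factor approximation needs roughly $k\gamma^{-(m-1)}\log n$ queries (Theorem 5).

#### 1.1.2 Bounded noise

Now let the labels be independent, and suppose that at each point the true label is more likely than every other label by at least $\sigma$. The noise may vary from point to point, and for $k\geq 3$ most answers may be wrong. We give a polynomial-time algorithm that, with probability $0.9$, assigns no wrong label and leaves only $(km/\gamma\sigma)^{O(m)}$ points unlabeled (Theorem 8). The leading term of its query bound is $O(\sigma^{-2}km\log n\log\log n)$, which is linear in the dimension and independent of the margin. We also prove a lower bound of $\Omega(\sigma^{-2}km\log n)$ (Theorem 9).

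The main tool is a substitute for neighbours (Lemma 10). Without seeing any label, one can attach to a random point a set of *twins*. For each classifier with margin, whatever its seminorms, the twins are likely to have the same class as the point.

#### 1.1.3 The price of noise

The table shows the coefficient of $\log n$ in each model, up to logarithmic factors in the first row.

| Noise | Upper bound | Lower bound |
|---|---|---|
| adversarial, $k\ge3$ | $\mathrm{poly}(k,m,1/\varepsilon)\,(9m^2/\gamma)^m$ | $k\gamma^{-(m-1)}$ |
| bounded | $\sigma^{-2}km\log\log n$ | $\sigma^{-2}km$ |

Under bounded noise the exponential dependence on the dimension is paid once. Under adversarial noise it must be paid at every scale.

## 2. Related work

Ashtiani et al. (2016) and Bressan et al. (2020) recover spherical and ellipsoidal clusters with $O(\log n)$ queries. For the convex hull margin, Bressan et al. (2024) use $k^22^{O(m)}(1+1/\gamma)^{(m-1)/2}\log(1+1/\gamma)\log n$ queries. They treat the one-versus-all margin only when the metrics are known. All these guarantees assume a perfect oracle.

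The closest work in technique is that of Bressan et al. (2022), who also assume a perfect oracle. Under a stronger margin, they use label queries to find a coarse shape for each class, and then eliminate candidate labels with seed queries. Section 5.2 follows this outline. Its weighting scheme avoids the factor $k!$ in their recursion.

General methods give logarithmic or polylogarithmic label bounds under noise for classes of finite star number (Balcan et al., 2009; Hanneke and Yang, 2015). Multiplicative error guarantees appear in Price and Zhou (2023) and Soltani Moakhar et al. (2026). These methods optimize over the hypothesis class, which here can have size doubly exponential in $m$, and the star number is exponential in $m$.

Efficient noise-tolerant learners for multiclass linear classifiers are known under distributional assumptions (Adhikari and Zeng, 2026; Diakonikolas et al., 2026). Hopkins et al. (2020) handle noise with comparison queries, and Mazumdar and Saha (2017) use at least linearly many same-cluster queries. For noisy binary search see Karp and Kleinberg (2007).

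We borrow several tools. Lemma 2 is a leave-one-out argument of the kind used by Kane et al. (2017). Lemma 3 uses the barycentric spanners of Awerbuch and Kleinberg (2008). The moves in Lemma 7 are the expansion moves of Boykov et al. (2001). Lemma 10 adapts matchings with low crossing number (Chazelle and Welzl, 1989), in a linear programming form similar to that of Har-Peled (2009), and uses the packing argument of Dudley (1978).

## 3. Preliminaries and notation

Throughout, $k\ge2$ and $\gamma\in(0,1]$ are known, and $\log$ is in base 2. Running times may depend polynomially on the bit length of the input. We identify a classifier $h:X\to[k]$ with its classes $C_i=h^{-1}(i)$, which may be empty.

**Definition 1 (Margin).** *A classifier $h$ has margin $\gamma$ if for every $i$ there is a seminorm $\|\cdot\|_i$ on $\mathbb R^m$ such that*
$$\|x-x'\|_i>\gamma\max_{u,v\in C_i}\|u-v\|_i\qquad\text{for all }x\in C_i,\ x'\in X\setminus C_i .$$

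The *convex hull margin* is the stronger condition in which $x$ ranges over $\mathrm{conv}(C_i)$.

For $S\subseteq X$ let
$$Z(S)=\Big\{\sum_{u\in S}a_uu\ :\ \sum_u a_u=1,\ \sum_u|a_u|\le m+1\Big\}.$$
This set grows with $S$, and membership in it is a linear program.

Let $\mathrm{base}(S)$ be the vertex set of a largest simplex with vertices in $S$, where volume is measured in the affine hull of $S$. Ties are broken by a fixed order on the subsets of $X$, and $\mathrm{base}(\emptyset)=\emptyset$. We use $\mathrm{base}(S)$ only in the analysis. By Cramer's rule, all barycentric coordinates of points of $S$ with respect to this simplex lie in $[-1,1]$. Hence $S\subseteq Z(\mathrm{base}(S))$.

**Lemma 2.** *Let $C\subseteq X$, and let $P$ consist of $t$ independent draws from a distribution $\mu$ on $X$. Then*
$$\mathbb E\,\mu\big(C\setminus Z(\mathrm{base}(P\cap C))\big)\le\frac{m+1}{t+1}.$$

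**Proof.** Make $t+1$ draws and let $T$ be the set of drawn points that lie in $C$. Let $T_j$ be the same set with the $j$-th draw omitted. For all but at most $m+1$ indices $j$ we have $\mathrm{base}(T)\subseteq T_j$, and so $\mathrm{base}(T_j)=\mathrm{base}(T)$. For these indices the $j$-th draw is outside $C$ or inside $Z(\mathrm{base}(T_j))$. The claim follows by exchangeability. ∎

Set $M=\lfloor 9m^2/\gamma\rfloor^m$.

**Lemma 3.** *For a nonempty $S\subseteq X$ one can compute in polynomial time at most $10m^3/\gamma$ closed halfspaces, called* walls, *that define a family $\Gamma(S)$ of at most $M$ disjoint* cells *with the following properties.*

1. *The cells cover $Z(S)$.*
2. *If $x$ lies in a cell and no wall separates $x$ from $x'$, then $x'$ lies in the same cell.*
3. *If $h$ has margin $\gamma$ and $S\subseteq C_i$, then the points of $X$ in any one cell are all in $C_i$ or all outside $C_i$.*

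**Proof.** Given finitely many vectors, one can find in polynomial time a linearly independent subset that expresses each of them with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). Fix $u_0\in S$, apply this to $S-u_0$, and obtain $v_1,\dots,v_r$. Extend these to a basis, and use it as a coordinate system with origin $u_0$.

On $Z(S)$ the first $r$ coordinates lie in $[-2(m+1),2(m+1)]$ and the others vanish. Cover this interval by at most $9m^2/\gamma$ consecutive half-open intervals of length $\gamma/m$. The cells are the resulting $r$-dimensional boxes. Each of the first $r$ coordinates needs one wall per endpoint, and each other coordinate needs two walls. This gives properties 1 and 2.

Two points of a cell differ by $\sum_jc_jv_j$ with $|c_j|\le\gamma/m$. If $S\subseteq C_i$, each $\|v_j\|_i$ is at most the diameter of $C_i$. The two points are then within $\gamma$ times that diameter, and property 3 follows from Definition 1. ∎

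We let $\Gamma(\emptyset)$ be empty.

## 4. Learning under adversarial noise

In this section $y:X\to[k]$ is an arbitrary fixed labeling. For $A\subseteq X$ let $\mathrm{err}_A(g)=|\{x\in A:g(x)\ne y(x)\}|$. Let $\mathrm{OPT}$ be the minimum of $\mathrm{err}_X(h)$ over classifiers $h$ with margin $\gamma$. The learner may output any labeling.

**Theorem 4.** *Let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,* AgnosticRec *returns $g$ with $\mathrm{err}_X(g)\le(1+\varepsilon)\mathrm{OPT}$. It makes*
$$M\cdot\mathrm{poly}\big(k,m,1/\varepsilon,\log(2/\gamma)\big)\cdot\log n$$
*queries and runs in time $\mathrm{poly}(n,k,m)\cdot(2/\varepsilon)^{O(m)}$.*

In particular, if an adversary changes $t$ labels of a classifier with margin, the output differs from that classifier on at most $(2+\varepsilon)t$ points. The next result shows that the bound must be a product of $\log n$ and an exponential.

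**Theorem 5.** *Let $k\ge3$, $m\ge2$, $\gamma<1$, $\rho\ge1$ and $N=\lceil1/\gamma\rceil^{m-1}-1$. Suppose an algorithm makes at most $\rho\cdot\mathrm{OPT}$ errors with probability at least $2/3$ on every instance. Then for infinitely many $n$ there is an instance with $\mathrm{OPT}=0$ on which its expected number of queries is at least*
$$\frac{(k-2)\,N\,\log(n/k)}{3\log(3\rho N)} .$$
*For $m\ge3$ and $\gamma\le1/5$ the same holds for the convex hull margin, with $N=\lceil(5\gamma)^{-(m-2)/2}\rceil$.*

### 4.1 AgnosticRec and proof of Theorem 4

If $n\le M$ we query every point, so assume $n>M$. Fix an optimal classifier $h$ and write $\nu=\mathrm{OPT}$. Call $x$ *noisy* if $y(x)\ne h(x)$.

The algorithm has two stages. The first, Peel, labels points as if noise were rare, and records the shrinking sets $A_0\supset A_1\supset\cdots$ of unlabeled points. It is reliable until $|A_j|$ is comparable to $\nu$. The second, Improve, is a local search whose excess error is small compared with the set on which it runs. Since $\nu$ is unknown, we run Improve on every $A_j$ and show that it is unlikely to do harm on the sets that are too large.

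Set
$$s=16k(m+1),\qquad q=\lceil\log(kM/\varepsilon)\rceil+8,\qquad F=\lceil40(s+q)/\varepsilon\rceil .$$

**Algorithm 1** Peel

1. Set $A_0=X$ and $j=0$.
2. Repeat the following round $\lceil8\log(20n/\varepsilon)\rceil$ times, or until $A_j=\emptyset$.
   - Query $s$ independent uniform points of $A_j$. Let $S_i$ be those with answer $i$. Set $A'=A_j$.
   - For each $i$ and each cell of $\Gamma(S_i)$, let $Q$ be the part of the current $A'$ in the cell. If $|Q|\ge|A_j|/(16kM)$, query $q$ independent uniform points of $Q$. If all answers are $i$, set $g=i$ on $Q$ and remove $Q$ from $A'$.
   - If $|A'|\le|A_j|/2$, set $A_{j+1}=A'$ and increase $j$. Otherwise undo the round.
3. Label the last set $A_j$ arbitrarily. Return $g$ and all the sets $A_j$.

**Lemma 6.** *With probability at least $1-3\varepsilon/10$, some $A_j$ has size at most $F\nu$, and the first such set $A_J$ satisfies*
$$\mathrm{err}_{X\setminus A_J}(g)\le \mathrm{err}_{X\setminus A_J}(h)+\varepsilon\nu/3 .$$

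**Proof.** Call a round on a set $A$ *early* if $|A|>F\nu$, and *clean* if none of its first $s$ points is noisy. In a clean round $S_i\subseteq C_i$, so each set $Q$ tested for label $i$ is inside $C_i$ or disjoint from it.

A point $x\in A\cap C_i$ can remain in $A'$ at the end of an early round only for one of four reasons. We bound the expected fraction of $A$ affected by each.

- The round is not clean. This has probability at most $s\nu/|A|\le s/F$.
- The round is clean and $x\notin Z(S_i)$. By Lemma 2 this accounts for at most $k(m+1)/s=1/16$.
- The set $Q$ containing $x$ is too small to be tested. This accounts for at most $1/16$.
- The set $Q\subseteq C_i$ containing $x$ fails its test. This has probability at most $q$ times the fraction of noisy points in $Q$. These sets are disjoint, so they account for at most $q\nu/|A|\le q/F$.

The total is below $1/4$. By Markov's inequality an early round halves $A$ with probability at least $1/2$, whatever happened before. By Hoeffding's inequality, $A_J$ exists except with probability $\varepsilon/10$. If $\nu=0$, every label assigned in step 2 is correct and we are done.

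Let $\nu>0$. Each range $(2^iF\nu,2^{i+1}F\nu]$ contains at most one size $|A_j|$, and the expected number of rounds spent on that set is at most 2. Therefore
$$\mathbb E\sum_{\text{early rounds}}\frac1{|A|}\le\frac4{F\nu}.\tag{1}$$
In particular, all early rounds are clean except with probability $4s/F\le\varepsilon/10$.

In a clean round, $g$ can differ from $h$ only on a set $Q$ that is disjoint from $C_i$ and passes the test for $i$. Let $p$ be the fraction of such a $Q$ with $y=i$. All these points are noisy. Labeling $Q$ with $i$ thus costs at most $(1-2p)|Q|$ more errors than $h$ makes on $Q$, and it happens with probability $p^q$. This cost is positive only if $p<1/2$, so its expected positive part is at most $2^{2-q}p^2|Q|$.

Now $p\le\nu/|Q|\le16kM\nu/|A|$. Moreover, the numbers $p|Q|$ count distinct noisy points, so they sum to at most $\nu$. One round therefore contributes at most $2^{6-q}kM\nu^2/|A|$ in expectation. By (1), the clean early rounds together contribute at most
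$$2^{8-q}kM\nu/F\le\varepsilon^2\nu/40 .$$
By Markov's inequality their contribution exceeds $\varepsilon\nu/3$ with probability less than $\varepsilon/10$. ∎

For the second stage set
$$\tau=\frac{\varepsilon}{4F},\quad \xi=\frac{\tau}{6k},\quad p=\Big\lceil\frac{32(m+1)}\varepsilon\Big\rceil,\quad s_1=\Big\lceil\frac{8k(m+1)}\tau\Big\rceil,\quad R=\Big\lceil\frac8\xi+8\ln\frac{20}\varepsilon\Big\rceil .$$
Choose $s_2=O\big(\xi^{-2}(M+p+\log(k/\xi))\big)$ so that $\beta:=2k\,2^{p+M}e^{-s_2\xi^2/2}$ satisfies
$$\beta s_2\le\big(\varepsilon/(40R)\big)^2.\tag{2}$$

**Algorithm 2** Improve$(A,g)$

Repeat $R$ times:

1. Query $s_1$ independent uniform points of $A$. Let $P_i$ be the first $p$ of them with $y(x)=i\ne g(x)$, or all of them if there are fewer.
2. A *move* consists of a label $i$, a set $S\subseteq P_i$ of at most $m+1$ points, and a union $U$ of cells of $\Gamma(S)$. It sets $g=i$ on $A\cap U$. Its *gain* is the resulting decrease of $\mathrm{err}_A(g)/|A|$.
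3. Query $s_2$ further independent uniform points of $A$. Find the move with the largest empirical gain on them, and apply it if that gain is at least $2\xi$.

For given $i$ and $S$, the best $U$ consists of the cells with positive empirical gain. For each $i$ there are at most $(ep/(m+1))^{m+1}=(2/\varepsilon)^{O(m)}$ sets $S$, so step 3 can be done within the time bound of Theorem 4.

**Lemma 7.** *(a) With probability at least $1-\varepsilon/10$,* Improve *ends with*
$$(1-\varepsilon/4)\,\mathrm{err}_A(g)\le \mathrm{err}_A(h)+\tau|A|.\tag{3}$$
*(b) An iteration that starts with $\mathrm{err}_A(g)=e$ increases the error with probability at most $\frac{\varepsilon}{40R}\sqrt{e/|A|}$.*

**Proof.** An iteration has at most $k2^{p+M}$ moves, all fixed before step 3. By Hoeffding's inequality, all empirical gains are within $\xi$ of the true gains except with probability $\beta$. In that case an applied move has true gain at least $\xi$.

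A move can be applied only if the second sample contains an error of $g$. So the probability in (b) is at most $\min(\beta,s_2e/|A|)\le\sqrt{\beta s_2e/|A|}$, and (b) follows from (2).

For (a), suppose (3) fails at the start of an iteration. Write $e=\mathrm{err}_A(g)$ and $\Theta=\varepsilon e/4+\tau|A|$, so that $e-\mathrm{err}_A(h)>\Theta$. Let $E_i=\{x\in A:y(x)=i\ne g(x)\}$. Let $U_i$ be the union of the cells of $\Gamma(\mathrm{base}(P_i\cap C_i))$ that meet $C_i$. This defines a move for each $i$, and $U_i\cap X\subseteq C_i$ by Lemma 3. Put
$$u=\sum_i|(E_i\cap C_i)\setminus U_i| .$$

Suppose $E_i\neq\emptyset$, and let $t_i$ be the number of draws in step 1 that fall in $E_i$. Given $t_i$, the set $P_i$ consists of $\min(t_i,p)$ independent uniform points of $E_i$. Since $t_i$ is binomial, $\mathbb E[1/(t_i+1)]\le|A|/(s_1|E_i|)$. Lemma 2 gives
$$\mathbb Eu\le(m+1)\sum_i\Big(\frac{|E_i|}p+\frac{|A|}{s_1}\Big)\le\frac\Theta8 .$$
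Hence $u\le\Theta/2$ with probability at least $3/4$.

The $k$ moves act on disjoint sets and replace $g$ by $h$ there. Together they correct all but $u$ of the points of $A$ with $y=h\ne g$, and they spoil only points with $y=g\ne h$. Their gains therefore sum to at least $(e-\mathrm{err}_A(h)-u)/|A|$. If $u\le\Theta/2$, one of them has gain at least $\tau/(2k)=3\xi$.

Call an iteration *good* if (3) holds at its start or a move of gain at least $3\xi$ is available. Each iteration is good with conditional probability at least $3/4$. So more than $1/\xi$ iterations are good, except with probability $\varepsilon/20$. All estimates are accurate, except with probability $R\beta\le\varepsilon/20$.

On these two events the error never increases, and each good iteration in which (3) fails reduces it by at least $\xi|A|$. This can happen at most $1/\xi$ times. Thus (3) holds at some point and remains true afterwards. ∎

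**Algorithm 3** AgnosticRec

1. Run Peel.
2. Run Improve$(A_j,g)$ on each nonempty $A_j$, from the smallest set to the largest. Return $g$.

**Proof of Theorem 4.** Assume the conclusion of Lemma 6. The calls with $j>J$ change $g$ only inside $A_J$. Since $\tau|A_J|\le\varepsilon\nu/4$, Lemma 7(a) shows that after the call on $A_J$, except with probability $\varepsilon/10$,
$$\mathrm{err}_{A_J}(g)\le\frac{\mathrm{err}_{A_J}(h)+\varepsilon\nu/4}{1-\varepsilon/4}\le \mathrm{err}_{A_J}(h)+\frac{2\varepsilon\nu}3 .$$
This is trivial if $A_J$ is empty. At this moment $\mathrm{err}_X(g)\le(1+\varepsilon)\nu\le2\nu$.

The remaining sets satisfy $|A_{J-1-i}|>2^iF\nu$. By Lemma 7(b), the probability that some later iteration is the first to increase the error is at most
$$\frac\varepsilon{40}\sum_{i\ge0}\sqrt{\frac2{2^iF}}\le\frac\varepsilon{10}.$$
The total failure probability is below $\varepsilon$.

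Peel makes $O((s+kMq)\log(n/\varepsilon))$ queries. Each of the $O(\log n)$ calls to Improve makes $R(s_1+s_2)$ queries. This gives the query bound, and the time bound follows because $M<n$. ∎

### 4.2 Proof of Theorem 5

We hide a small class at one of many scales. The scales beyond it carry so few points that they can be written off as noise, so their labels reveal nothing about where it is.

**The point set.** Let $g=\lceil1/\gamma\rceil$, and let $Y$ be the grid $\{0,\frac1{g-1},\dots,1\}^{m-1}$ without the origin. It has $N$ points, and its spacing exceeds $\gamma$. Fix an integer $L$ and a large number $K$. For $c\in[k-2]$, $j\in[L]$ and $u\in Y$ define the *site*
$$(K^ju,\ 3c+4^{-j})\in\mathbb R^{m-1}\times\mathbb R .$$
We call $c$ its copy and $j$ its level.

Let $D=\lceil\rho N\rceil+1$. Replace each site of level $j$ by a cluster of $D^{L-j}$ points. We check the margin conditions on the sites. They are strict inequalities, so they also hold for sufficiently tight clusters. We have $n\le kD^L$ and $D\le 3\rho N$, so $L\ge\log(n/k)/\log(3\rho N)$.

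**The labelings.** Let $y_0$ give label $c$ to all of copy $c$. It has margin $\gamma$ under the seminorm $|x_m|$. For a site $v$ of copy $c$ and level $a$, let $y_v$ agree with $y_0$, except that the cluster of $v$ has label $k-1$. Let $h_v$ agree with $y_v$, except that the levels above $a$ in copy $c$ have label $k$. Then $h_v$ has margin $\gamma$:

- Class $k-1$ is a single tight cluster. The other copies have margin as before.
- Under $|x_m|$, class $k$ has diameter at most $4^{-a-1}$ and is at distance at least $3\cdot4^{-a-1}$ from the other sites.
- For class $c$ write $x=(x',x_m)$ and use $\max(K^{-a}\|x'\|_\infty,|x_m|)$. The diameter is at most 1. The distance to $v$ is at least $\frac1{g-1}-\frac1K$, to the higher levels at least $\frac K{g-1}-1$, and to the other copies at least 2. All three exceed $\gamma$ for large $K$.

Consequently, for the labeling $y_v$,
$$\mathrm{OPT}\le N\sum_{j=a+1}^{L}D^{L-j}<D^{L-a}/\rho .$$
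The labeling $y_0$ makes $D^{L-a}$ errors against $y_v$, so it is not an acceptable output for $y_v$.

**The bound.** On $y_0$ the algorithm must output $y_0$ with probability at least $2/3$. On $y_v$ it may do so with probability at most $1/3$. The two runs coincide until the cluster of $v$ is queried. Hence on $y_0$ each of the $(k-2)NL$ clusters is queried with probability at least $1/3$, which proves the first claim.

**Convex hull margin.** Let $Y$ instead consist of $N$ unit vectors of $\mathbb R^{m-1}$ at pairwise distance more than $\sqrt{5\gamma}$. Such a set is obtained by lifting a packing of the $(m-2)$-dimensional unit ball to the sphere, as in Bressan et al. (2024, Section 4.1.2). Replace $\|x'\|_\infty$ by $\|x'\|_2$.

Class $c$ now has diameter at most 2. If $v$ has direction $u$, the functional $K^{-a}\langle u,x'\rangle$ equals 1 at $v$. For large $K$ it is at most $1-5\gamma/2$ on the convex hull of class $c$. So $v$ is at distance more than $2\gamma$ from that hull. The higher levels are at distance at least $K-1$ from it, and the other copies at distance at least 2. The checks for the other classes apply unchanged to their convex hulls. ∎

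## 5. Learning under bounded noise

Now let $h$ be an unknown classifier with margin $\gamma$. The oracle has *bounded noise with gap* $\sigma\in(0,1]$ if the labels $y(x)$ are drawn once, independently, and
$$\Pr[y(x)=h(x)]\ge\Pr[y(x)=j]+\sigma\qquad\text{for all }x\in X,\ j\ne h(x).$$
The learner knows $\sigma$ and nothing else about these distributions.

**Theorem 8.** NoisyRec *runs in time $\mathrm{poly}(n,k,m)$ and makes*
$$O\big(\sigma^{-2}km\log n\log\log n\big)+\big(km/\gamma\sigma\big)^{O(m)}$$
*queries. With probability at least $0.9$, every label it assigns agrees with $h$, and at most $(km/\gamma\sigma)^{O(m)}$ points remain unlabeled.*

**Theorem 9.** *(a) Let $m\ge3$. For infinitely many $n$, any algorithm that with probability $0.9$ correctly labels all but $\sqrt n$ points makes $\Omega(\sigma^{-2}km\log n)$ queries in the worst case. This holds even for the convex hull margin.*

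*(b) Let $\gamma<1$. For every algorithm there is an instance on which the expected number of wrong or missing labels is at least $\frac{1-\sigma}2\lceil1/\gamma\rceil^m$, however many queries are made.*

### 5.1 Twins

**Lemma 10.** *There is an absolute constant $c$ with the following property. Let $q\ge1$ be an integer and $\delta\in(0,1/2]$. Let $\mu$ be a distribution on $Y\subseteq X$ whose atoms are at most $(kmq/\gamma\delta)^{-cm}$. In polynomial time and without queries, one can draw $x\sim\mu$ together with a set of $q$ distinct* twins *in $Y$ such that, for every $h$ with margin $\gamma$,*
$$\Pr\big[h(x')\ne h(x)\text{ for some twin }x'\big]\le\delta .$$

**Proof.** Draw a set $P$ of $\lceil2k(m+1)/\delta\rceil$ independent points from $\mu$. Let $\mathcal W$ contain the walls of $\Gamma(S)$ for all $S\subseteq P$ with at most $m+1$ points. There are $(k/\delta)^{O(m)}$ such sets. The bound on the atoms gives $n\ge(kmq/\gamma\delta)^{cm}$, so $|\mathcal W|\le n$ if $c$ is large enough.

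Put $\theta=\delta\gamma/(60km^3q)$. Consider the linear program in variables $t(x,x')\in[0,1]$, for $x,x'\in Y$, with constraints
$$\sum_{x'}t(x,x')=q\quad(x\in Y),$$
$$\sum_{x,x'}\mu(x)\,t(x,x')\,\mathbf 1[W\text{ separates }x,x']\le3q\theta\quad(W\in\mathcal W).\tag{4}$$

*The program is feasible.* By the minimax theorem, it suffices to satisfy the average of the constraints (4) under an arbitrary distribution $\pi$ on $\mathcal W$. Let $d(x,x')$ be the probability that a wall drawn from $\pi$ separates $x$ and $x'$. This is a pseudometric. Let $V\subseteq Y$ be a maximal set with pairwise distances greater than $\theta$.

Draw $r=\lceil2\theta^{-1}\ln|V|\rceil$ independent walls. With positive probability they separate all pairs of $V$, because $\binom{|V|}2e^{-\theta r}<1$. Since $r$ halfspaces in $\mathbb R^m$ produce at most $(r+1)^m$ membership patterns, $|V|\le(r+1)^m$. For $v=|V|^{1/m}$ this gives
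$$v\le2m\theta^{-1}\ln v+2\le4m\theta^{-1}\sqrt v ,$$
and so $|V|\le(4m/\theta)^{2m}$.

Assign each point of $Y$ to a point of $V$ within distance $\theta$. This splits $Y$ into groups of diameter at most $2\theta$. The groups with fewer than $q$ points have total mass at most $q|V|\max_x\mu(x)$, which is at most $\theta$ if $c$ is large enough.

For $x$ in such a small group, let $t(x,\cdot)$ be the indicator of any $q$ points of $Y$. For every other $x$, let it be the indicator of $q$ points in the group of $x$. The $\pi$-average of the left side of (4) is then at most $q\theta+2q\theta$, as required.

*Drawing the twins.* Solve the program and draw a new $x\sim\mu$. Divide $[0,q)$ into half-open intervals of lengths $t(x,x')$, and draw $u$ uniformly from $[0,1)$. The twins are the points whose intervals contain one of $u,u+1,\dots,u+q-1$. There are exactly $q$ of them, and $x'$ is chosen with probability $t(x,x')$.

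*Correctness.* Fix $h$ and let $S_i=\mathrm{base}(P\cap C_i)$. By Lemma 2, $x\in Z(S_{h(x)})$ except with probability $\delta/2$. The $k$ families $\Gamma(S_i)$ have at most $10km^3/\gamma$ walls, all in $\mathcal W$. Given $P$, inequality (4) shows that one of these walls separates $x$ from a twin with probability at most
$$(10km^3/\gamma)\cdot3q\theta=\delta/2 .$$
Outside these two events, all twins lie in the cell of $\Gamma(S_{h(x)})$ that contains $x$. By Lemma 3 they have class $h(x)$. ∎

Let $q(\delta)=\lceil2\sigma^{-2}\ln(k/\delta)\rceil$. The routine Vote$(Y,\mu,\delta)$ draws $x$ with $q(\delta)$ twins, queries the twins, and returns $x$ together with the most frequent answer.

**Lemma 11.** *There is an absolute constant $c'$ with the following property. Let $\Lambda(\delta)=(km/\gamma\sigma\delta)^{c'm}$. If the atoms of $\mu$ are at most $1/\Lambda(\delta)$, then* Vote *returns the label $h(x)$ with probability at least $1-2\delta$. The point $x$ and the queried points are chosen independently of the noise.*

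**Proof.** Lemma 10 applies when $c'$ is large enough. Suppose all twins have class $h(x)$. They are distinct, so their labels are independent. By Hoeffding's inequality, a given wrong label appears at least as often as $h(x)$ with probability at most $e^{-q(\delta)\sigma^2/2}\le\delta/k$. A union bound completes the proof. ∎

### 5.2 NoisyRec and proof of Theorem 8

By Lemma 2, $O(km)$ correctly labeled samples place half of the remaining points in the sets $Z(S_i)$. This is cheap, but it does not reveal the labels of those points. Testing the cells of $\Gamma(S_i)$ either confirms or excludes label $i$ for them, but it is expensive. We therefore test cells only after a long sequence of cheap rounds.

Each point keeps a list $L(x)$ of possible labels. We weight the points so that excluding one label divides the weight by a very large number $B$. Exclusions then make enough progress to pay for the tests.

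Set $s=4k(m+1)$, $b=kM^2$ and $B=2^b$. For $z\ge2$ let
$$\delta(z)=\frac1{400ks\log^2z},\qquad r(z)=\Big\lceil8\ln\frac{kM}{\delta(z)}\Big\rceil,\qquad a(z)=\Lambda(\tfrac18)+r(z)\,q(\tfrac18).$$
Choose $n_0\geq 2$ such that
$$n_0\ge kM\,a(B^2),\qquad\text{and}\qquad z\ge\Lambda(\delta(z)),\quad \sqrt z\ge kM\,a(z)\quad\text{for all }z\ge n_0.\tag{5}$$
Both $\Lambda(\delta(z))$ and $kMa(z)$ are at most $(km\log z/\gamma\sigma)^{O(m)}$, and $r(B^2)=O(\log(kM))$. We can therefore take $n_0=(km/\gamma\sigma)^{O(m)}$.

**Algorithm 4** NoisyRec

Set $U=X$ and $L(x)=[k]$ for all $x$. While $U\ne\emptyset$:

1. Let $\ell=\max_{x\in U}|L(x)|$, $\ w(x)=B^{|L(x)|-\ell}$ and $z=w(U)$.
2. If $z\le3n_0$, remove the points with $|L(x)|=\ell$ from $U$, leave them unlabeled, and skip steps 3–5.
3. Set $A=U$ and $S_i=T_i=\emptyset$ for all $i$.
4. While $w(A)>\max(n_0,z/B)$, perform the following *round*.
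   - Let $\mu$ be proportional to $w$ on $A$. Call Vote$(X,\mu,\delta(w(A)))$ independently $s$ times. Add each returned point to the set $S_i$ of its returned label.
   - If $x\in A$ lies in $Z(S_i)$ for some $i\in L(x)$, move $x$ from $A$ to $T_i$ for one such $i$.
5. For each $i$ and each cell of $\Gamma(S_i)$, let $Q$ be the part of $T_i$ in the cell. If $|Q|\ge a(z)$, *test* $Q$ as follows.
   - Call Vote$(Y,\text{uniform},1/8)$ a total of $r(z)$ times, where $Y$ is the set of points of $Q$ not yet queried in this test.
   - If most calls return label $i$, give $Q$ label $i$ and remove it from $U$. Otherwise delete $i$ from $L(x)$ for all $x\in Q$.

We call one execution of steps 3–5 an *epoch*. The algorithm also halts if it exceeds a query budget, which we fix below.

**Proof of Theorem 8.** Consider first the *ideal run*. It makes the same calls, but uses the true label $h(x)$ in step 4 and the true answer to "is $Q\subseteq C_i$?" in step 5. Its course is independent of the noise.

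*The ideal run is correct.* It has $S_i\subseteq C_i$ and $T_i\subseteq Z(S_i)$. By Lemma 3, the sets $Q$ partition $T_i$, and each is inside $C_i$ or disjoint from it. So all assigned labels are correct, and $h(x)\in L(x)$ always holds. Step 2 discards at most $3n_0$ points and lowers $\ell$. Hence at most $3kn_0$ points stay unlabeled.

*Progress in a round.* Every $x\in A\cap Z(S_{h(x)})$ leaves $A$. By Lemma 2, the expected remaining fraction of the weight is at most $k(m+1)/s=1/4$. Each round thus halves $w(A)$ with probability at least $1/2$, and an epoch has at most $2b$ rounds in expectation.

*Progress in an epoch.* Let $t=\max(n_0,z/B)$, and measure weights with the value of $\ell$ from the start of the epoch. At its end, $U$ consists of three parts.

- The points left in $A$ have weight at most $t$.
- The points that lost a label now have weight at most $z/B\le t$.
- The points in untested sets $Q$ have weight at most $kMa(z)$. By (5), this is at most $n_0$ if $z\le B^2$, and at most $\sqrt z\le z/B$ otherwise.

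The new weight is therefore at most $3t$.

If $t=n_0$, then $\ell$ decreases before the next epoch, so there are at most $k$ such epochs. Every other epoch divides $\sum_{x\in U}B^{|L(x)|}$ by at least $B/3$. This sum starts at $nB^k$ and never increases. The number of epochs is thus $O(k+b^{-1}\log n)$.

*Queries.* Since $z\le n$, a round costs $O(\sigma^{-2}km\log(km\log n))$ queries. The tests of an epoch cost
$$kM\,r(z)\,q(\tfrac18)=O\big(\sigma^{-2}kM\log k\,\log(kM\log n)\big).$$
This is at most a constant times our bound for $b=kM^2$ rounds. The expected number of queries of the ideal run is therefore
$$O\big(\sigma^{-2}km\,(\log n+kb)\log(km\log n)\big).\tag{6}$$
If $\log n\ge kb$, this is $O(\sigma^{-2}km\log n\log\log n)$. Otherwise it is $(km/\gamma\sigma)^{O(m)}$. We set the budget to 20 times the bound (6). The ideal run exceeds it with probability at most $1/20$.

*The real run follows the ideal run.* With the same internal randomness, the two runs coincide until a vote in step 4 or a test in step 5 is wrong. It is therefore enough to take a union bound over the votes and tests of the ideal run. Because that run is independent of the noise, it does not matter that different votes or tests may query the same point.

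The atoms of $\mu$ in step 4 are at most $1/w(A)$. By (5) and Lemma 11, each vote there is wrong with probability at most $2\delta(w(A))$.

Within a test, $Y$ always has at least $\Lambda(1/8)$ points, and the calls query disjoint sets. Given the earlier calls of that test, each call returns the true label of a point of $Q$ with probability at least $3/4$. The test is thus wrong with probability at most $e^{-r(z)/8}\le\delta(z)/(kM)$.

We charge the tests of an epoch to its first round, in which $w(A)=z$. Each round is then charged a failure probability of at most $3s\,\delta(w(A))$.

Fix $\ell$ and $j\ge1$, and count the rounds that start with $w(A)\in[2^j,2^{j+1})$. They belong to epochs with $z\in[2^j,2^{j+1}B)$. Between consecutive epochs with the same $\ell$, the value $z$ drops by a factor of at least $B/3$. Since $(B/3)^2\ge2B$, at most two epochs qualify. Each has at most two such rounds in expectation. The total failure probability is at most
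$$k\sum_{j\ge1}4\cdot3s\,\delta(2^j)=\frac{12}{400}\sum_{j\ge1}\frac1{j^2}<\frac1{20}.$$

*Running time.* If $n\le3n_0$ the algorithm stops at once. Otherwise $b$ and the budget are polynomial in $n$, the weights have polynomially many bits, and each step takes polynomial time. ∎

### 5.3 Proof of Theorem 9

(a) For $c\le\lfloor k/2\rfloor$, $a\le\lfloor(m-1)/2\rfloor$ and $j\in[L]$, let $X$ contain the point
$$4^je_{2a-1}+4^{-j}e_{2a}+c\,e_m .$$
These points form $T=\Omega(km)$ chains of length $L$. Choose a threshold $\theta_{c,a}$ for each chain. A point has class $2c-1$ if $j\le\theta_{c,a}$, and class $2c$ otherwise. For these two classes use the seminorms
$$\max\Big(2|x_m|,\ \max_a4^{-\theta_{c,a}}|x_{2a-1}|\Big)\quad\text{and}\quad\max\Big(2|x_m|,\ \max_a4^{\theta_{c,a}+1}|x_{2a}|\Big).$$
Each class has diameter at most 1, and its convex hull is at distance at least 2 from all other points.

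Draw the thresholds independently and uniformly from the multiples of $\lceil3\sqrt n\rceil$ in $[L]$. For large $L$ their entropy is $\Omega(T\log n)$. Any output that is correct on all but $\sqrt n$ points determines them.

Let the oracle swap labels $2c-1$ and $2c$ with probability $(1-\sigma)/2$. The first query to a point reveals at most $1-H(\frac{1-\sigma}2)\le\sigma^2$ bits about the thresholds, where $H$ is the binary entropy. Repeated queries reveal nothing. Fano's inequality gives the bound.

(b) Let $g=\lceil1/\gamma\rceil$ and $X=\{0,\frac1{g-1},\dots,1\}^m$. Every labeling of $X$ has margin $\gamma$ under $\|\cdot\|_\infty$. Draw $h:X\to\{1,2\}$ uniformly, and flip each label with probability $(1-\sigma)/2$. Even given all of $y$, any guess for $h(x)$ is wrong with probability at least $(1-\sigma)/2$. ∎

## 6. Conclusions and future work

A margin under unknown class-specific seminorms allows efficient active learning with about $\log n$ queries, even when the oracle is noisy and the classes are not convex. The type of noise determines whether the exponential dependence on the dimension multiplies $\log n$ or is only added to it.

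Several gaps remain. Theorems 4 and 5 differ by a factor $m^{O(m)}\mathrm{poly}(k,1/\varepsilon)/\gamma$, up to logarithms, and Theorem 5 does not cover $k=2$. For the convex hull margin, our adversarial upper bound has exponent $m$ in $1/\gamma$, while the lower bound has exponent $(m-2)/2$. We do not know whether the factor $\log\log n$ in Theorem 8 is needed. Finally, we have not treated noise in the semimetric setting of Bressan et al. (2024).

## References

R. Adhikari and S. Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.

H. Ashtiani, S. Kushagra, and S. Ben-David. Clustering with same-cluster queries. In *NeurIPS*, 2016.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1), 2008.

M.-F. Balcan, A. Beygelzimer, and J. Langford. Agnostic active learning. *Journal of Computer and System Sciences*, 75(1), 2009.

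Y. Boykov, O. Veksler, and R. Zabih. Fast approximate energy minimization via graph cuts. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 23(11), 2001.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Exact recovery of mangled clusters with same-cluster queries. In *NeurIPS*, 2020.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, A. Paudice, and M. Thiessen. Active learning of classifiers with label and seed queries. In *NeurIPS*, 2022.

M. Bressan, N. Cesa-Bianchi, S. Lattanzi, and A. Paudice. Margin-based active learning of multiclass classifiers. *Journal of Machine Learning Research*, 25, 2024.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

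R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6(6), 1978.

S. Hanneke and L. Yang. Minimax analysis of active learning. *Journal of Machine Learning Research*, 16, 2015.

S. Har-Peled. Approximating spanning trees with low crossing number. arXiv:0907.1131, 2009.

M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. In *COLT*, 2020.

D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

R. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.

A. Mazumdar and B. Saha. Clustering with noisy queries. In *NeurIPS*, 2017.

E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. In *NeurIPS*, 2023.

A. Soltani Moakhar, T. Laoaron, F. Ghahremani, K. Banihashem, and M. Hajiaghayi. Active learning for decision trees with provable guarantees. arXiv:2601.20775, 2026.
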